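# Testing Almost Group Envy-freeness of Goods and Chores is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz and Rey showed that it is coNP-complete to decide whether an allocation is group envy-free up to one item (GEF1). We study how large the envy of a group must be before it can be detected efficiently, for $n$ agents with additive utilities. For goods, it is coNP-hard to tell a GEF1 allocation from one in which all members of an envious group gain any prescribed polylogarithmic factor, even after each gives up her best item. If the gain survives the loss of two items, a polynomial-time algorithm detects a factor $O(\log n)$. Under the Almost-Exponential Time Hypothesis this cannot be lowered to $(\log n)^{1-\varepsilon}$, even for binary utilities and any constant number of removed items. For chores, even an exponential factor cannot be detected unless P = NP.

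## 1 Introduction

Envy-freeness is easy to verify, since it suffices to compare bundles two at a time. Group envy-freeness (GEF), due to Berliant et al. (1992), asks for more. No group should be able to improve on its situation by redistributing the bundles of an equally large group. For indivisible items, Conitzer et al. (2019) and Aziz and Rey (2019) proposed relaxations in which each envious agent disregards one item. We follow the latter, whose concept GEF1 covers goods and chores.

Aziz and Rey compute allocations for identical and for ternary symmetric utilities, and prove that testing a given allocation for GEF1 is coNP-complete. This hardness concerns the exact problem. It leaves room for an efficient test that overlooks marginal complaints but catches serious ones, such as a group whose members could all double their utility. We ask whether such a test exists.

**Contributions.** Say that an allocation has an $(\alpha,k)$-violation if all members of some envious group improve by a factor greater than $\alpha$, even after each disregards $k$ items. The table shows our results for additive utilities, with $n$ agents, $m$ items, and any constants $c>0$ and $0<\varepsilon<1$.

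| Items | Allocations to be told apart | Complexity |
|---|---|---|
| Goods | GEF1, or a $((\log n)^c,1)$-violation | coNP-hard (Theorem 1) |
| Goods | GEF1, or a $(2^{(\log n)^{1-\varepsilon}},1)$-violation | not in P, unless NP has quasi-polynomial algorithms (Theorem 1) |
| Goods | GEF1, or an $(O(\log n),2)$-violation | in P (Theorem 2) |
| Binary goods | GEF, or a $((\log n)^{1-\varepsilon},m^{1-\varepsilon})$-violation | not in P, assuming Almost-ETH (Theorem 3) |
| Chores | GEF, or a $(2^n,m^{1-\varepsilon})$-violation | coNP-hard (Theorem 4) |

Under these assumptions, a second item brings the detectable factor for goods down from almost polynomial to logarithmic, and further items barely help. Theorem 3 holds inside the ternary symmetric domain.

The longer proofs are outlined in the text and given in full in the appendix.

## 2 Related Work

The closest results are the coNP-hardness of testing GEF1 (Aziz and Rey, 2019), of testing the relaxations of group fairness (Conitzer et al., 2019), and of testing Pareto-optimality (de Keijzer et al., 2009). We know of no earlier approximation algorithm or inapproximability result for testing GEF1.

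Munagala et al. (2022) audit the core in participatory budgeting. They give a logarithmic approximation, a matching integrality gap, and NP-hardness below the factor $1+1/e$. Their goods are public and their factor scales the budget of a coalition. Here goods are private, the two groups have exactly the same size, and the factor scales utilities.

Several of our tools come from elsewhere. Our linear program and the first case of its rounding are modelled on those of Munagala et al., who build on Charikar (2000). Treating large and small goods separately is standard in max-min allocation (Bansal and Sviridenko, 2006). The geometrically growing levels in Section 7 resemble the graphs of Pyber et al. (1995) and the integrality gap just mentioned. Their analysis uses the variance bound behind the leftover hash lemma (Impagliazzo et al., 1989).

Theorem 3 starts from Manurangsi's (2026) soundness theorem for Densest $k$-Subgraph. It uses the Almost-Exponential Time Hypothesis, which he proposed after the refutation of the Exponential Time Hypothesis.

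## 3 Preliminaries

There is a set $\mathcal N$ of $n$ agents and a set $\mathcal O$ of $m$ items. Agent $i$ has an additive utility function $u_i$ with rational values. An instance has *only goods* if all values are nonnegative, and *only chores* if all are nonpositive. It is *binary* if all values lie in $\{0,1\}$.

We write $\Pi(O,S)$ for the set of partitions of the items $O$ among the agents $S$, and $\pi_T=\bigcup_{j\in T}\pi_j$. The items of $\pi_i$ with nonnegative and nonpositive value to $i$ form $\pi_i^+$ and $\pi_i^-$. Logarithms are in base 2.

A *challenge* to $\pi\in\Pi(\mathcal O,\mathcal N)$ is a triple $(S,T,\pi')$ with $S,T\subseteq\mathcal N$, $|S|=|T|\ge1$ and $\pi'\in\Pi(\pi_T,S)$. It is *improving* if $u_i(\pi'_i)\ge u_i(\pi_i)$ for all $i\in S$, with at least one strict inequality.

**Definition 1 (Aziz and Rey, 2019).** An allocation $\pi$ is *GEF* if it has no improving challenge. It is *GEF1* if for every challenge there are sets $O_i\subseteq\pi_i^-\cup\pi_i'^+$ with $|O_i|\le1$ such that $\langle u_i(\pi_i'\setminus O_i)\rangle_{i\in S}$ does not Pareto-dominate $\langle u_i(\pi_i\setminus O_i)\rangle_{i\in S}$.

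## 4 Measuring the envy of a group

**Definition 2.** Let $\alpha\ge1$ and $k\ge1$. A challenge is an *$(\alpha,k)$-violation* if, for every $i\in S$ and every set $O$ of at most $k$ items,

- $u_i(\pi_i'\setminus O)>\alpha\,u_i(\pi_i)$, when there are only goods;
- $\alpha\,u_i(\pi_i')>u_i(\pi_i\setminus O)$, when there are only chores.

Any such violation shows that $\pi$ is not GEF1. We study the following promise problem.

> **Gap-GEF1$(\alpha,k)$**
>
> **Instance:** Utilities, and an allocation $\pi$ that is GEF1 or has an $(\alpha,k)$-violation.
>
> **Question:** Is $\pi$ GEF1?

**Gap-GEF$(\alpha,k)$** is the special case in which $\pi$ is GEF or has an $(\alpha,k)$-violation. Both problems become easier as $\alpha$ or $k$ grows.

Our two reductions for goods produce *owner–claimant instances*. Every agent has a nonempty bundle and is of one of two kinds:

- An *owner* values each good of her bundle at 1, and all other goods at 0.
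- A *claimant* holds *private* goods, which have positive value to her and no value to anyone else. She may also value goods held by owners.

**Lemma 1.** *Let $(S,T,\pi')$ be an improving challenge in an owner–claimant instance. Let $S_0=S\setminus T$, and let $T_0$ be the set of owners in $T\setminus S$. Then $|S_0|\ge|T_0|\ge1$. The members of $S_0$ are claimants, and all their utility in $\pi'$ comes from $\pi_{T_0}$.*

*Proof.* An owner in $S$ must get her whole bundle back. Hence she is in $T$, she does not gain strictly, and her goods go to nobody else. The agent who gains strictly is therefore a claimant. She needs a good of some owner in $T_0$, so $T_0\ne\emptyset$. Next, $|S_0|=|T\setminus S|\ge|T_0|$. Finally, the private goods of a member of $S_0$ are not in $\pi_T$. ∎

## 5 Testing GEF1 is hard to approximate

A Label Cover instance consists of a bipartite multigraph $(V,W,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $f_e:\Sigma\to\Sigma$ for each edge. A labelling of the vertices satisfies $e=(v,w)$ if $f_e$ sends the label of $v$ to that of $w$. The *value* is the largest fraction of edges that can be satisfied.

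For instances of size $N$, alphabet included, telling value 1 from value at most $\delta$ is:

- NP-hard for $\delta=(\log N)^{-c}$ and every constant $c>0$ (Dinur and Steurer, 2014);
- impossible in polynomial time for $\delta=2^{-(\log N)^{1-\varepsilon}}$ and every constant $0<\varepsilon<1$, unless NP has quasi-polynomial algorithms (Arora et al., 1998; Raz, 1998).

Fix an integer $\Gamma\ge2$. Replace each vertex of $V$ by $8\Gamma$ twins, which preserves the value. In the resulting instance put $t=|E|$ and $\theta=t/\Gamma$. Then $\deg v\le\theta/8$ for all $v\in V$.

We build an owner–claimant instance. Below, $j$ ranges over $\{1,\dots,t\}$ and $a,b$ over $\Sigma$. For a vertex $w\in W$, the index $r$ ranges over $\{1,\dots,\deg w\}$. The owners are as follows.

- *Hub* $j$ holds a *key* $(j,v)$ for each $v\in V$.
- *Store* $(j,v,a)$ holds one *lock*. For each edge $e=(v,w)$ and each $r$, she also holds a *token* addressed to the buyer $(w,f_e(a),r)$.

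The claimants are as follows, with unspecified values equal to 0.

- *Broker* $(j,v)$ has a private good worth 1. She values the key $(j,v)$ and the lock of every store $(j,v,a)$ at $\Gamma$ each.
- *Buyer* $(w,b,r)$ has a private good worth $\theta$. She values each token addressed to her at $1/\deg w$.

**Lemma 2.** *If the value is 1, the allocation has a $(\Gamma/2,1)$-violation. If the value is less than $1/(8\Gamma^2)$, the allocation is GEF1.*

*Sketch of the proof.* Since one item is disregarded, a broker needs two goods. Once hub $j$ is in $T$, the brokers in $S$ therefore offset one store per vertex $v$, and these stores define a labelling. All other owners in $T$ must be offset by buyers. Enough buyers can be served only if one of the labellings satisfies many edges. See Appendix A. ∎

**Theorem 1.** *Consider additive utilities with only goods. For every constant $c>0$, Gap-GEF1$((\log n)^c,1)$ is coNP-hard. For every constant $0<\varepsilon<1$, Gap-GEF1$(2^{(\log n)^{1-\varepsilon}},1)$ has no polynomial-time algorithm unless NP has quasi-polynomial algorithms.*

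*Proof.* For $\Gamma\le N$ the construction takes polynomial time, so $\log n=O(\log N)$. For the first claim take $\delta=(\log N)^{-2c-3}$. For the second take $\delta=2^{-(\log N)^{1-\varepsilon/2}}$. In both cases let $\Gamma=\lfloor\delta^{-1/2}/3\rfloor$. Then $\delta<1/(8\Gamma^2)$, and $\Gamma/2$ exceeds the required factor for large $N$. Apply Lemma 2. ∎

## 6 The Matching-LP Algorithm

The brokers above gain nothing once two items are disregarded. We now show that without such agents a logarithmic factor can be detected.

Consider an allocation $\pi$ of goods and a rational $\alpha\ge1$. Let $\tau_i=\alpha u_i(\pi_i)$, and let $j(o)$ be the holder of $o$ in $\pi$. A good $o$ is *large* for $i$ if $u_i(o)>\tau_i$. Its *weight* for $i$ is $w_{io}=u_i(o)/\tau_i$ if $0<u_i(o)\le\tau_i$, and $w_{io}=0$ otherwise. Put
$$\Lambda=\lfloor\log n\rfloor+2,\qquad \beta=2^{15}\Lambda .$$

A *circuit* is a nonempty set of goods, each assigned to an agent for whom it is large, such that every agent receives zero or two of them and every bundle of $\pi$ contains zero or two of them.

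The remaining goods are handled by a linear program in variables $x_i,y_j,z_{io}\in[0,1]$:
$$\sum_i x_i=1,\qquad \sum_j y_j\le2,\qquad z_{io}\le x_i,\qquad \sum_i z_{io}\le y_{j(o)},\qquad \sum_o w_{io}z_{io}\ge\beta x_i. \tag{LP}$$

> **Algorithm 1: The Matching-LP Algorithm**
>
> 1. If there is an $(\alpha,1)$-violation with $|S|=1$, reject.
> 2. If there is a circuit, reject.
> 3. If (LP) is feasible, reject. Otherwise accept.

**Lemma 3.** *Step 2 can be carried out in polynomial time, and a circuit yields an $(\alpha,1)$-violation.*

*Proof.* Create disjoint edges $r_ir_i'$ and $g_ig_i'$ for each agent $i$, and $o^ro^g$ for each good $o$. These form a perfect matching. Join $o^r$ to $r_i$ and $r_i'$ whenever $o$ is large for $i$. Join $o^g$ to $g_{j(o)}$ and $g'_{j(o)}$.

In any other perfect matching, the goods whose edge $o^ro^g$ is unused form a circuit, and every circuit arises in this way. It suffices to delete each edge $o^ro^g$ in turn and test for a perfect matching.

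Given a circuit, let $S$ be the agents who receive its goods and $T$ those who hold them in $\pi$. Then $|S|=|T|$. Distribute the rest of $\pi_T$ arbitrarily within $S$. Each member of $S$ keeps a large good after any one removal. ∎

**Lemma 4.** *If the algorithm rejects in Step 3, there is an $(\alpha,1)$-violation.*

*Sketch of the proof.* We group the pairs $(i,o)$ into $\Lambda$ classes by the magnitude of $\max\{x_i,y_{j(o)}\}$ and round one class at random. The choice of class depends on which of the two terms usually attains the maximum. In either case the factor $\Lambda$ is lost only once. See Appendix B. ∎

**Theorem 2.** *For additive utilities with only goods, the Matching-LP Algorithm runs in polynomial time. If it rejects, $\pi$ has an $(\alpha,1)$-violation. If it accepts, $\pi$ has no $(\beta\alpha,2)$-violation. In particular, it solves Gap-GEF1$(\beta,2)$, where $\beta=O(\log n)$.*

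*Proof.* The first two claims follow from Lemmas 3 and 4. Let $(S,T,\pi')$ be a $(\beta\alpha,2)$-violation. Let $S_1$ consist of the agents in $S$ who receive at least three large goods, and let $S_2=S\setminus S_1$.

Suppose that $|S_1|\ge|T|/2$. Form a bipartite multigraph on disjoint copies of $S_1$ and $T$, with an edge from $i$ to $j(o)$ for each good $o\in\pi_i'$ that is large for $i$. It has at least $3|S_1|\ge|S_1|+|T|$ edges, so it has a cycle. The goods on this cycle form a circuit.

Otherwise $|S_2|>|T|/2$. Each $i\in S_2$ retains utility greater than $\beta\tau_i$ without her large goods. Hence $\tau_i>0$ and $\sum_{o\in\pi_i'}w_{io}>\beta$. Give the value $1/|S_2|$ to $x_i$ for $i\in S_2$, to $y_j$ for $j\in T$, and to $z_{io}$ for $i\in S_2$ and $o\in\pi_i'$. With all other variables zero, this solves (LP).

In both cases the algorithm rejects. ∎

## 7 The logarithmic factor is almost optimal

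The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that for no constant $\gamma>0$ can 3SAT with $s$ variables be solved in time $O(2^{s^{1-\gamma}})$. It implies the same statement with $s$ counting clauses (Manurangsi, 2026, Lemma 4).

We use two known results. The first is the PCP theorem of Dinur (2007). For some constants $d,\varepsilon_0>0$, it maps a 3SAT formula with $s$ clauses, in polynomial time, to a 3SAT formula $\varphi$ with $s\,\mathrm{polylog}\,s$ clauses in which each variable occurs in at most $d$ clauses. Satisfiability is preserved. If the input is unsatisfiable, then $\varphi$ is *far from satisfiable*: every assignment falsifies at least an $\varepsilon_0$ fraction of its clauses.

Let $\varphi$ have $\nu$ variables. We regard partial assignments as sets of literals. A partial assignment is *valid* if it satisfies every clause all of whose variables it assigns. A *view* is an assignment to exactly $\ell$ variables. Two distinct views are *adjacent* if they are consistent and their union is valid. Let $\kappa=\binom\nu\ell$.

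**Fact (Manurangsi, 2026, Theorem 7).** *There is $\delta>0$, depending only on $d$ and $\varepsilon_0$, with the following property. If $\varphi$ is far from satisfiable and $\nu^{3/4}/\delta\le\ell\le\nu/2$, then among any $\kappa$ views the fraction of adjacent pairs is at most $2^{-g}$, where $g=\delta\ell^4/\nu^3$.*

Fix $0<\gamma\le1/20$ and assume that $\nu$ is large. Set
$$\ell=\lceil\nu^{1-\gamma}\rceil,\qquad L=\lceil\nu^{1-5\gamma}\rceil .$$
Let $q$ be a most likely size for the union of two independent uniformly random $\ell$-sets of variables. A *block* is a valid assignment to $q$ variables. It contains $\Delta=\binom q\ell$ views. Let $K=\binom\nu q$.

A satisfying assignment provides $\kappa$ views that include all the views of $K$ blocks. When $\varphi$ is far from satisfiable, even a much larger set of views comes nowhere near this ratio. Call a block *$U$-rich* if at least $\Delta/(2L)$ of its views lie in $U$.

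**Lemma 5.** *If $\varphi$ is far from satisfiable and $U$ is a set of at most $4^L\kappa$ views, then at most $|U|K/(L^3\kappa)$ blocks are $U$-rich.*

*Sketch of the proof.* By concentration of measure, a slight enlargement of $U$ contains most views of every rich block. Each rich block then contributes many adjacent pairs, whose number is bounded by the Fact. See Appendix C.1. ∎

We now hash the views at $L$ resolutions. Let $a=\lceil\log(2^\ell\kappa)\rceil+L$, and identify the views with distinct elements of the field with $2^a$ elements. A uniformly random map $h(v)=c_1v+c_0$ over this field has uniform and pairwise independent values. For $0\le p<L$, let $h_p(v)$ consist of the first $\lceil\log\kappa\rceil+p$ bits of $h(v)$. It has $Q_p=2^{\lceil\log\kappa\rceil+p}$ possible values.

Let $\mathcal H$ be a list containing each of these maps $2K$ times. Put
$$R=|\mathcal H|=2K4^a,\qquad M=L\kappa4^a,\qquad\theta=14\Delta R,$$
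so that $KM=RL\kappa/2$. Define a bipartite graph as follows.

- The *columns* are $M$ copies of each block.
- The *rows* are the triples $(h,p,y)$, where $h$ is an entry of $\mathcal H$, $0\le p<L$, and $y$ is one of the $Q_p$ possible values.
- Row $(h,p,y)$ is joined to a column if that column contains a view $v$ with $h_p(v)=y$.

**Lemma 6.** *If $\varphi$ is satisfiable, there is a nonempty set $T$ of columns such that at least $|T|$ rows have at least $\theta L/28$ neighbours in $T$. If $\varphi$ is far from satisfiable, then for every nonempty set $T$ of columns, fewer than $|T|$ rows have at least $\theta$ neighbours in $T$.*

*Sketch of the proof.* The blocks of a satisfying assignment concentrate on few views, so they serve rows at all $L$ resolutions. In the other case Lemma 5 shows that $T$ is spread thinly over the views. Coarse resolutions then have too few rows, and fine resolutions give most rows too few neighbours. See Appendix C.2. ∎

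**Theorem 3.** *Assume Almost-ETH. For every constant $0<\varepsilon<1$, Gap-GEF$((\log n)^{1-\varepsilon},m^{1-\varepsilon})$ has no polynomial-time algorithm, even for binary utilities where each good is valued by at most two agents.*

*Proof.* Take $\gamma=\min\{\varepsilon/6,1/20\}$. Create an owner for each column and a claimant for each row. Each claimant has $Z\theta$ private goods of value 1. For each edge, the owner holds $Z$ goods that she and the claimant value at 1.

There are $m=Zm_0$ goods, where $m_0$ does not depend on $Z$. Choose $Z=m_0^{\lceil1/\varepsilon\rceil}$. Then $m\le Z^{1+\varepsilon}$, so $m^{1-\varepsilon}\le Z$. The construction takes time $2^{O(\ell\log\nu)}$. In particular, $\log n\le\nu$ for large $\nu$.

If $\varphi$ is satisfiable, Lemma 6 gives equally large groups of claimants and owners such that each claimant can receive utility at least $Z\theta L/28$. After removing $Z$ goods she still has more than $L/29$ times her current utility. Moreover $L/29\ge\nu^{1-\varepsilon}\ge(\log n)^{1-\varepsilon}$.

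If $\varphi$ is far from satisfiable, the allocation is GEF. Otherwise Lemma 1 would give a nonempty set $T_0$ of columns and at least $|T_0|$ rows with at least $\theta$ neighbours in it, contrary to Lemma 6.

As $\nu\le s\,\mathrm{polylog}\,s$, a polynomial-time algorithm would decide 3SAT with $s$ clauses in time $O(2^{s^{1-\gamma/2}})$. ∎

## 8 Testing with chores admits no approximation

A group that takes over chores must find a taker for every one of them. This covering constraint rules out an analogue of Theorem 2.

**Theorem 4.** *Let $\alpha(n)$ be a positive integer computable in time polynomial in $n$, and let $0<\varepsilon<1$ be a constant. For additive utilities with only chores, Gap-GEF$(\alpha(n),m^{1-\varepsilon})$ is coNP-hard.*

*Proof.* We reduce from Set Cover, with a nonempty universe $E$, sets $C_1,\dots,C_p$ and a budget $1\le t\le p$. We speak of costs, the negatives of utilities. Let $\alpha=\alpha(t+p)$ and $Z=(t|E|+2p)^{\lceil1/\varepsilon\rceil}$.

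There are $t$ *element agents* and $p$ *set agents*.

- Element agent $j$ holds a chore $(j,e)$ for each $e\in E$, which costs her 1.
- Set agent $i$ holds $Z+1$ chores, each costing her $\alpha t|E|+1$. A chore $(j,e)$ with $e\in C_i$ costs her 1.

All other costs equal a number $H$ larger than the cost of any agent for her own bundle. As before, $m^{1-\varepsilon}\le Z$.

Suppose that there is a cover, which we may take to have exactly $t$ sets. Its set agents can share the chores of the element agents at cost at most $t|E|$ each. This is an $(\alpha,Z)$-violation.

Suppose that there is no cover, and that $(S,T,\pi')$ is improving. Nobody takes a chore that costs her $H$. So each set agent in $T$ belongs to $S$, takes back her whole bundle, and can take nothing more. It follows that $T\setminus S$ consists of element agents, and $|S\setminus T|=|T\setminus S|\le t$.

The chores of an agent in $T\setminus S$ would have to go to set agents in $S\setminus T$, who would form a cover. Hence $S=T$. Then every chore returns to its holder and nobody gains, a contradiction. The allocation is therefore GEF. ∎

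## 9 Conclusions

The hardness of testing GEF1 extends to allocations that are far from fair. For goods, the detectable factor depends sharply on whether the violation survives the removal of one item or of two. For chores, neither relaxation makes the problem tractable unless P = NP.

Some questions remain. Theorems 2 and 3 differ by a factor $(\log n)^{\varepsilon}$, and we do not know whether Theorem 3 follows from P ≠ NP alone. We also do not know whether Gap-GEF1$(n^c,1)$ is hard for goods for some $c>0$.

# Appendix

## A Testing GEF1 is hard to approximate

### Proof of Lemma 2

Suppose that labels $a_v$ and $b_w$ satisfy every edge. Let $T$ consist of all hubs and all stores $(j,v,a_v)$. Let $S$ consist of all brokers and all buyers $(w,b_w,r)$. Both groups have $t+t|V|$ members.

Give each broker her key and the available lock that she values. Give each token to its addressee. After one removal, a broker has utility $\Gamma>\Gamma/2$, and a buyer has at least $t-1>(\Gamma/2)\theta$. This is a $(\Gamma/2,1)$-violation.

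Now let the value be $\delta$, and suppose that $\pi$ is not GEF1. Then some challenge gives Pareto domination for every choice of the sets $O_i$. Taking them all empty shows that the challenge is improving. Let $S_0$ and $T_0$ be as in Lemma 1.

Each buyer in $S_0$ receives tokens worth at least $\theta$ from $T_0$. Here and below, the worth of a token is its value to its addressee. Each broker in $S_0$ receives at least two goods that she values, since otherwise one removal would leave her with utility $0<1$.

**Counting agents.** Let $C$ be the set of hubs in $T_0$, and $Y$ the set of buyers in $S_0$. Let $s_{jv}$ be the number of stores $(j,v,\cdot)$ in $T_0$. Let $\iota_{jv}$ be 1 if broker $(j,v)$ is in $S_0$, and 0 otherwise. The inequality $|S_0|\ge|T_0|$ reads
$$|Y|\ge|C|+\sum_{j,v}(s_{jv}-\iota_{jv}).$$
If $\iota_{jv}=1$, then $s_{jv}\ge1$ for $j\in C$, and $s_{jv}\ge2$ for $j\notin C$.

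Whenever $j\in C$ and $s_{jv}\ge1$, declare one of these $s_{jv}$ stores *free*. Call all other stores of $T_0$ *extra*. Each pair $(j,v)$ has at most $2(s_{jv}-\iota_{jv})$ extra stores. Hence $|C|\le|Y|$, and there are at most $2|Y|$ extra stores. Since $T_0$ contains a hub or an extra store, $Y$ is nonempty.

The tokens of one store are worth $\deg v\le\theta/8$ in total. Those of all extra stores are thus worth at most $|Y|\theta/4$. So at least half of the buyers in $Y$ get at least $\theta/2$ from free stores.

**Extracting a labelling.** Say that $b$ is *listed* at $w$ if the tokens of free stores addressed to $(w,b,r)$ are worth at least $\theta/2$. This does not depend on $r$. Let $F$ be the total worth of the tokens of free stores addressed to buyers with listed labels. We have shown that $F\ge|Y|\theta/4$.

Fix $w$ and $r$. Each $j\in C$ and each edge at $w$ account for at most one token of a free store addressed to a buyer $(w,\cdot,r)$. These tokens are worth at most $|C|\le t=\Gamma\theta$ in total. Hence at most $2\Gamma$ labels are listed at $w$.

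Fix $j\in C$. Its contribution to $F$ is the number of edges $e=(v,w)$ such that some store $(j,v,a)$ is free and $f_e(a)$ is listed at $w$. Label each $v$ by its free store and each $w$ by a uniformly random listed label, choosing arbitrarily where there is none. Each contributing edge is satisfied with probability at least $1/(2\Gamma)$. There are therefore at most $2\Gamma\delta t$ such edges. Summing over $j$ gives
$$|Y|\theta/4\le F\le2\Gamma\delta t|C|\le2\Gamma^2\delta\theta|Y| .$$
Hence $\delta\ge1/(8\Gamma^2)$. ∎

## B The Matching-LP Algorithm

### Proof of Lemma 4

Step 1 did not reject, so every bundle without $i$'s best good in it is worth at most $\tau_i$ to $i$. All weights are at most 1. Therefore
$$\sum_{o\in\pi_j}w_{io}\le2\qquad\text{for all }i,j.\tag{1}$$

**Claim.** *There is an $(\alpha,1)$-violation whenever some numbers $\xi_i,\eta_j,\zeta_{io}\in[0,1]$ satisfy:*

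- *(a) $\sum_i\xi_i\zeta_{io}\le1/16$ for every $o$;*
- *(b) $\mu_i:=\sum_ow_{io}\zeta_{io}\eta_{j(o)}\ge32$ whenever $\xi_i>0$;*
- *(c) $\sum_i\xi_i>2\sum_j\eta_j$.*

*Proof.* Make the following choices independently. Agent $i$ is *active* with probability $\xi_i$, agent $j$ joins $T$ with probability $\eta_j$, and agent $i$ *marks* $o$ with probability $\zeta_{io}$. An active agent receives the goods of $\pi_T$ that she marks and no other active agent marks. She is a *winner* if their weight is at least 8.

Fix $i$ with $\xi_i>0$. Let $X$ be the weight of the goods of $\pi_T$ that she marks. By (1), $X$ is a sum over $j$ of independent variables in $[0,2]$. Its mean is $\mu_i$ and its variance is at most $2\mu_i$. Chebyshev's inequality gives $\Pr[X<\mu_i/2]\le8/\mu_i\le1/4$.

By (a), the part of $X$ also marked by other active agents has mean at most $\mu_i/16$. It exceeds $\mu_i/4$ with probability at most $1/4$. Neither event depends on whether $i$ is active. So $i$ is a winner with probability at least $\xi_i/2$.

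By (c), some outcome has more than $|T|$ winners. Winners receive goods, so $T\ne\emptyset$. Let $S$ consist of $|T|$ winners, and distribute the rest of $\pi_T$ among them arbitrarily. Each $i\in S$ has $\tau_i>0$ and keeps utility at least $7\tau_i$ after any one removal. ∎

Now take a solution of (LP). Write $x(A)=\sum_{i\in A}x_i$ and $y(J)=\sum_{j\in J}y_j$. Call $i$ *relevant* if $x_i\ge1/(2n)$. The relevant agents have total $x$-value at least $1/2$.

For relevant $i$ and $z_{io}>0$, define the *contribution* $c_{io}=w_{io}z_{io}/x_i$, so that $\sum_oc_{io}\ge\beta$. The *scale* of $(i,o)$ is the number $\sigma\in\{1,\frac12,\dots,2^{1-\Lambda}\}$ with $\max\{x_i,y_{j(o)}\}\in(\sigma/2,\sigma]$. It exists because $2^{-\Lambda}<1/(2n)$.

We shall choose a scale $\sigma$, a number $0<\lambda\le1$, a set $A$ of relevant agents with $x_i\le\sigma$, and a set $J$ of agents with $y_j\le\sigma$. We then put
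$$\xi_i=\frac{x_i}{\sigma}\ \ (i\in A),\qquad \eta_j=\frac{\lambda y_j}{\sigma}\ \ (j\in J),\qquad \zeta_{io}=\frac{\sigma z_{io}}{16x_iy_{j(o)}}\ \ \big(i\in A,\ (i,o)\text{ of scale }\sigma\big),$$
with all other values zero. Since $z_{io}\le\min\{x_i,y_{j(o)}\}$, we have $\zeta_{io}\le1/8$. Condition (a) follows from $\sum_iz_{io}\le y_{j(o)}$. Conditions (b) and (c) become
$$\lambda\sum_{\substack{o:\ j(o)\in J\\ (i,o)\text{ of scale }\sigma}}c_{io}\ge512\quad(i\in A),\qquad\qquad x(A)>2\lambda\,y(J).\tag{2}$$

Call a relevant agent $i$ *low* if the goods with $y_{j(o)}\le x_i$ contribute at least $\beta/2$, and *high* otherwise. One of the two kinds has total $x$-value at least $1/4$.

**Case 1: the low agents do.** Choose $\sigma$ so that the set $A$ of low agents with $x_i\in(\sigma/2,\sigma]$ has $x(A)\ge1/(4\Lambda)$. Take $J=\{j:y_j\le\sigma\}$ and $\lambda=1/(32\Lambda)$. The sum in (2) is at least $\beta/2$, and $\lambda\beta/2=512$. Also $2\lambda y(J)\le1/(8\Lambda)<x(A)$.

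**Case 2: the high agents do.** Let $J_\sigma=\{j:y_j\in(\sigma/2,\sigma]\}$. For each high agent $i$, pick a scale $\sigma$ at which the goods with $y_{j(o)}>x_i$ contribute at least $\beta/(2\Lambda)$, and put $i$ in $A_\sigma$. These goods are held by agents in $J_\sigma$.

We have $\sum_\sigma x(A_\sigma)\ge1/4$ and $\sum_\sigma y(J_\sigma)\le2$. Hence $x(A_\sigma)>y(J_\sigma)/16$ for some $\sigma$. Take $A=A_\sigma$, $J=J_\sigma$ and $\lambda=1/32$. Since $\lambda\beta/(2\Lambda)=512$, both parts of (2) hold.

In each case the Claim gives an $(\alpha,1)$-violation. ∎

## C The logarithmic factor is almost optimal

### C.1 Proof of Lemma 5

Let $\lambda=\nu^{2/3}$. Let $U^+$ be the set of views whose symmetric difference with some member of $U$ has at most $4\lambda$ literals. Then $|U^+|\le B|U|$, where $B=(2\nu+1)^{4\lambda}$. Since $g\ge\delta\nu^{1-4\gamma}\ge\delta\nu^{4/5}$, both $\log B$ and $L$ are $o(g)$.

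**Most views of a rich block lie in $U^+$.** Let $X$ be a $U$-rich block, and let $v$ be a uniformly random view of $X$. Define
$$f(v)=\min\{|v\setminus v'|:v'\in U,\ v'\subseteq X\}.$$
Exchanging one literal of $v$ for another literal of $X$ changes $f$ by at most 1. Exposing the literals of $v$ one at a time thus gives a martingale with differences bounded by 1.

By Azuma's inequality, each of the events $f\ge\mathbb Ef+\lambda$ and $f\le\mathbb Ef-\lambda$ has probability at most $e^{-\lambda^2/(2\ell)}<1/(4L)$. Since $\Pr[f=0]\ge1/(2L)$, we get $\mathbb Ef<\lambda$. Consequently $\Pr[f\ge2\lambda]<1/4$, and at least three quarters of the views of $X$ lie in $U^+$.

**Rich blocks give adjacent pairs.** Let $P$ be the number of ordered pairs of $\ell$-subsets of a $q$-set whose union is the whole set. The union of two $\ell$-sets has $\ell+1$ possible sizes, so the choice of $q$ gives
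$$KP\ge\kappa^2/(\ell+1).$$
Also $q>\ell$, because the size $\ell$ has probability $1/\kappa<1/(\ell+1)$.

In a uniformly random pair of views with union $X$, each view is uniform by symmetry. So at least $P/2$ of these pairs have both views in $U^+$. Each such pair is adjacent and determines $X$. If $e$ is the number of ordered adjacent pairs in $U^+$, the number of rich blocks is therefore at most
$$2e/P\le2(\ell+1)Ke/\kappa^2 .$$

**There are few adjacent pairs.** Let $z=|U^+|$. The Fact gives $e\le2^{-g}\max\{z,\kappa\}^2$, by enlarging $U^+$ if $z<\kappa$ and by averaging over its $\kappa$-subsets otherwise. Also $e\le z^2$. Taking the geometric mean of the two bounds,
$$e\le2^{-g/2}z\max\{z,\kappa\}\le2^{-g/2}B^24^L\kappa|U| .$$
The number of rich blocks is thus at most $2(\ell+1)B^24^L2^{-g/2}\cdot|U|K/\kappa$. The factor in front of $|U|K/\kappa$ is below $L^{-3}$ for large $\nu$. ∎

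### C.2 Proof of Lemma 6

**The satisfiable case.** Fix a satisfying assignment. Let $T$ consist of all copies of its $K$ blocks, so that $|T|=KM=RL\kappa/2$. By symmetry, each of its $\kappa$ views $v$ lies in $|T|\Delta/\kappa=\theta L/28$ columns of $T$. Every row $(h,p,h_p(v))$ has at least that many neighbours in $T$.

For random $h$, the expected number of distinct values of $h_p$ on these views is at least $\kappa-\binom\kappa2/Q_p\ge\kappa/2$. So there are at least $RL\kappa/2=|T|$ such rows.

**The case far from satisfiable.** Let $T$ contain $t\ge1$ columns, and put $b=t/R$. There are fewer than $R\kappa2^{L+1}$ rows in all, so we may assume that $b<\kappa2^{L+1}$.

Let $\mu$ be the distribution of a uniformly random view of a uniformly random column of $T$. Row $(h,p,y)$ has at most $t\Delta\,\mu(h_p^{-1}(y))$ neighbours in $T$. If it has at least $\theta$, then
$$\mu(h_p^{-1}(y))\ge14/b.\tag{3}$$

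Let $U=\{v:\mu(v)>1/(bL)\}$. Then $|U|\le bL\le4^L\kappa$. By Lemma 5, the number of columns that are copies of $U$-rich blocks is at most
$$M\cdot\frac{bLK}{L^3\kappa}=\frac{t}{2L}.$$
Every other column has less than a $1/(2L)$ fraction of its views in $U$. Hence $\mu(U)\le1/L$.

A row satisfying (3) falls into at least one of three classes.

1. **$Q_p<b/8$.** The numbers $Q_p$ double with $p$, so each $h$ has fewer than $b/4$ such rows.

2. **$\mu(h_p^{-1}(y)\cap U)\ge4/b$.** Each pair $(h,p)$ has at most $b/(4L)$ such rows, so each $h$ has at most $b/4$.

3. **$Q_p\ge b/8$ and $\mu(h_p^{-1}(y)\setminus U)\ge10/b$.** Fix such a $p$ and a value $y$. For random $h$, the variable $\mu(h_p^{-1}(y)\setminus U)$ has mean at most $1/Q_p\le8/b$. By pairwise independence, its variance is at most
$$\frac1{Q_p}\sum_{v\notin U}\mu(v)^2\le\frac1{bLQ_p}.$$
By Chebyshev's inequality, it reaches $10/b$ with probability at most $b/(4LQ_p)$. Summing over $y$ and $p$, the average number of such rows per entry $h$ is at most $b/4$.

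Altogether at most $3Rb/4=3t/4<t$ rows have at least $\theta$ neighbours in $T$. ∎
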